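# THE LIMIT OF MOMENT PROFILES: A MÜNTZ LAW FOR INTEGER-ORDER SHUFFLE ACCOUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent accountant for shuffled LLM prompts describes the local privatizer by its overlap $\gamma$ and its likelihood-ratio moments at a finite set $\mathcal A$ of integer orders. We determine how far any accountant using these data can go, even when it knows the exact moments of every pair of prompts. The answer is governed by
$$G=\gamma^{-1}\exp\Big(-2\sum_{\alpha\in\mathcal A}\frac1{\alpha-1}\Big).$$
Fix $\epsilon$ and $\delta\le 1/2$, and let any two prompts be neighbors. Given a fixed slack in $\delta$, the moments certify a batch of size $O(n^*+G)$, where $n^*$ is the size actually needed. Conversely, some privatizer needs no shuffling at all, yet every such accountant must request $\Omega(G)$ reports. Orders $2,\dots,A$ thus give $G=\Theta(1/(\gamma A^2))$. We also treat every two-prompt privatizer that applies one nontrivial full-support channel to each of $T$ tokens. There, all orders from $3$ up to a constant fraction of $T$ together improve on the second moment by only a constant factor, and the certified batch is exponentially too large.

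## 1 INTRODUCTION

Users of black-box LLM services can protect their prompts by randomizing them locally and sending them through a shuffler. Larger batches give stronger privacy, but they require either waiting for more users or paying for pseudo prompts. The batch size that an accountant can certify therefore determines the cost of the system.

Generic accountants use only the local budget $\epsilon_0$ and need a batch of order $e^{\epsilon_0}$ Feldman et al. (2021). Distribution-based accountants are sharper but use much more information about the privatizer Su et al. (2026); Takagi & Liew (2026). Anonymous (2027) propose an intermediate description: the overlap $\gamma=e^{-\epsilon_0}$ and the likelihood-ratio moments of orders $2,\dots,A$. They attribute the looseness of their accountant mainly to its uniform moment bounds and its use of $\gamma$.

This raises two questions. First, **how much could a better use of the same moments achieve?** Exact moments may say much more than Markov's inequality extracts from them. Second, **how much is lost by keeping only the moments?** No improvement in the analysis can recover that loss.

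We answer both by studying privatizers that have identical moments. Our contributions are as follows.

- **A token that erases moments.** Any two finite privatizers with positive overlap can be given identical moments at all orders in $\mathcal A$ by prepending one nearly constant token. The resulting privatizers also have identical overlap, per-token ranges and per-token moment envelopes. The token adds $2\sum_{\alpha\in\mathcal A}1/(\alpha-1)+O(1)$ to the local budget (Theorem 4.1).
- **A matching law for batch size.** For fixed privacy parameters and a fixed slack in $\delta$, the best moment accountant overestimates the batch size by a worst-case factor $\Theta(1+G)$, uniformly over $\gamma$ and $\mathcal A$ (Theorem 6.1).
- **A barrier for unmodified token replacement.** For two prompts and $T$ identical full-support token channels, the best batch size certifiable from orders $2,\dots,cT$ is within a constant factor of the second moment. The true size has the strictly smaller Kullback–Leibler exponent (Theorem 6.4).

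## 2 RELATED WORK

### 2.1 PRIVACY AMPLIFICATION BY SHUFFLING

Standard upper bounds decompose each report into a shared component and a remainder Balle et al. (2019); Feldman et al. (2021). Su et al. (2026) identify the best such decomposition. Takagi & Liew (2026) show that second-moment indices govern their upper and lower bounds as $n\to\infty$ for a fixed randomizer. Shvets (2026) studies canonical shuffle experiments through the full law of the likelihood ratio. In the other direction, Cheu et al. (2019) show that shuffling reduces $\epsilon$ by at most $\log n$. These works bound the privacy of a given randomizer, whereas we bound what can be inferred from its moments.

### 2.2 MOMENTS AND PRIVACY

Conversion from Rényi privacy to $(\epsilon,\delta)$-privacy is known to lose information Balle et al. (2020); Zhu et al. (2022), and Asoodeh et al. (2021) give the optimal conversion from one order. Those conversions treat Rényi divergences as upper bounds. Our lower bounds hold even for exact values at many orders. To our knowledge, the loss in this setting has not been determined before.

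Our analytic tools are classical. The sum $\sum 1/\lambda$ and the use of Blaschke products come from Müntz approximation Clarkson & Erdős (1943); Newman (1974); Borwein & Erdélyi (1995). Lemmas A.1 and 5.2 are estimates of that type, proved here in the form we need. Moment matching by duality is standard in statistical lower bounds Wu & Yang (2019). Theorem 6.4 was suggested by the fact that the lognormal law is not determined by its moments Heyde (1963).

## 3 PRELIMINARIES

### 3.1 SHUFFLED PROMPT PRIVATIZATION

A privatizer $\mathcal M$ is a family $\{P_x\}_{x\in\mathcal X}$ of distributions with a common finite support. The set $\mathcal X$ is finite, has at least two elements, and any two of its prompts are neighbors. Following Anonymous (2027), the overlap and moments are
$$\gamma=\min_{x,x',y}\frac{P_x(y)}{P_{x'}(y)},\qquad M_\alpha(x,x')=\sum_y P_x(y)^\alpha P_{x'}(y)^{1-\alpha}.$$
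Thus $M_\alpha(x,x')=\mathbb E_{P_x}L^{\alpha-1}$ for $L=P_x/P_{x'}$. For a sequential privatizer, $A_{k,t}$ and $B_t$ denote the conditional order-$k$ moment and the range of the conditional log-likelihood ratio at token $t$. Both are maximized over prompt pairs and histories.

Let $\delta_n(\epsilon)$ be the least $\delta$ for which the shuffle of $n$ independent reports is $(\epsilon,\delta)$-DP. It is nonincreasing in $n$, since adding a report is post-processing. The **required batch size** is
$$n^*(\mathcal M;\epsilon,\delta)=\min\{n\ge1:\delta_n(\epsilon)\le\delta\}.$$

### 3.2 MOMENT ACCOUNTANTS

Let $\mathcal A\subset\{2,3,\dots\}$ be finite and nonempty, and write
$$\Lambda=\{\alpha-1:\alpha\in\mathcal A\},\qquad H=2\sum_{\lambda\in\Lambda}\frac1\lambda,\qquad G=\frac{e^{-H}}{\gamma}.$$

**Definition 3.1** (Twins). Two privatizers on $\mathcal X$ are *twins* if they have the same overlap and the same $M_\alpha(x,x')$ for all $\alpha\in\mathcal A$ and all ordered pairs $(x,x')$.

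**Definition 3.2** (Certifiable batch size). The *certifiable batch size* $n_{\mathcal A}(\mathcal M;\epsilon,\delta)$ is the supremum of $n^*(\mathcal M';\epsilon,\delta)$ over twins $\mathcal M'$ of $\mathcal M$.

A valid accountant that reads only the overlap and these moments must request at least $n_{\mathcal A}$ reports. Requesting $n_{\mathcal A}$ is itself valid, so $n_{\mathcal A}$ describes the best such accountant, with no limit on computation.

## 4 MOMENT-ERASING CONSTRUCTION

Given privatizers $\mathcal M^0$ and $\mathcal M^1$, we first emit a *flag token* from a separate finite alphabet. Every flag symbol has a fixed sign. The privatizer $\widetilde{\mathcal M}^i$ continues with $\mathcal M^i$ after a positive symbol and with $\mathcal M^{1-i}$ after a negative symbol.

The flag almost always equals one positive symbol $\perp$. Nevertheless, the positive and negative symbols contribute equally to each of its moments in $\mathcal A$. Exchanging the two continuations therefore changes almost all of the output distribution while preserving those moments.

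**Theorem 4.1** (Moment erasure). *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $W\ge C_\eta e^H$, and let $\mathcal M^0,\mathcal M^1$ be $T$-token privatizers on $\mathcal X$ with overlaps $\gamma_0,\gamma_1$. There is a flag token such that:*

1. *The flag equals $\perp$ with a probability that is at least $1-\eta$ and does not depend on the input.*
2. *$\widetilde{\mathcal M}^0$ and $\widetilde{\mathcal M}^1$ are twins with overlap $\min(\gamma_0,\gamma_1)/W$.*
3. *They have the same $B_t$ and $A_{k,t}$ for all $k$ and $t$.*
4. *At every order $\alpha\ge2$, their moments differ by a factor of at most $1+2^{1-\alpha}$.*

*For $\mathcal A=\{2,\dots,A\}$, parts 1–3 hold whenever $W\ge42A^2/\eta$.*

The proof is in Appendix A. The constant $C_\eta$ does not depend on $\mathcal A$, $T$ or the number of prompts.

## 5 MOMENT-BASED SHUFFLING BOUND

We next show that twins must have similar likelihood-ratio tails above the scale $G$. Both lemmas are proved in Appendix B.

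### 5.1 FROM TAILS TO BATCH SIZE

Define
$$\beta(K)=\max_{x,x'}\Pr_{Y\sim P_x}\big[P_x(Y)>KP_{x'}(Y)\big].$$
The following tool combines the argument of Cheu et al. (2019) with a variant of the clone decomposition of Feldman et al. (2021).

**Lemma 5.1.** *For $K\ge1$ and $\epsilon\ge0$, we have $\delta_n(\epsilon)\ge\beta(K)-ne^\epsilon/K$. If $\beta(K)\le1/2$, then also $\delta_n(\epsilon)\le\beta(K)+2\sqrt{K/n}$.*

### 5.2 FROM MOMENTS TO TAILS

Let $\Phi$ be the standard normal distribution function. The function $\chi_K(L)=\Phi\big(\tfrac12\log(L/K)\big)$ is a smoothed indicator of $L>K$.

**Lemma 5.2.** *Let $\nu,\nu'$ be probability laws on $(0,1/\gamma]$ with $\int L^\lambda d\nu=\int L^\lambda d\nu'$ for all $\lambda\in\Lambda$. Then, for every $K>0$,*
$$\Big|\int\chi_K\,d\nu-\int\chi_K\,d\nu'\Big|\le\frac{e^6G}{K}.$$

This gives an accountant. For each pair of prompts, choose any law with the prescribed moments and evaluate its smoothed tail. Add the error term to bound the true tail, and apply Lemma 5.1.

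## 6 THEORETICAL ANALYSIS

The proofs for this section are in Appendix C.

### 6.1 THE MÜNTZ LAW

**Theorem 6.1** (Optimal moment accounting). *Fix $0<\delta'<\delta\le1/2$. There are constants $c,C>0$, depending only on $\delta$ and $\delta'$, such that the following hold for all $\mathcal A$, $\epsilon\ge0$ and $\gamma\in(0,1]$.*

1. *Every privatizer with overlap $\gamma$ satisfies*
$$n_{\mathcal A}(\mathcal M;\epsilon,\delta)\le C\big(e^\epsilon n^*(\mathcal M;\epsilon,\delta')+G\big).$$
2. *Some two-prompt privatizer with overlap $\gamma$ is $(0,\delta')$-DP without shuffling, yet satisfies*
$$n_{\mathcal A}(\mathcal M;\epsilon,\delta)\ge c\,e^{-\epsilon}G.$$
*This lower bound also holds for accountants that are given all $B_t$ and $A_{k,t}$.*

*Consequently, for fixed $\epsilon,\delta,\delta'$,*
$$\sup_{\mathcal M\text{ with overlap }\gamma}\ \frac{n_{\mathcal A}(\mathcal M;\epsilon,\delta)}{n^*(\mathcal M;\epsilon,\delta')}=\Theta(1+G).$$

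**Corollary 6.2** (Choice of orders). *Fix $\epsilon,\delta,\delta'$ as above.*

1. *For orders $2,\dots,A$, the worst-case ratio is $\Theta(1+1/(\gamma A^2))$.*
2. *For any finite set of powers of two, it is $\Theta(1/\gamma)$.*
3. *A bounded ratio requires $\Omega(\gamma^{-1/2})$ integer orders, however they are chosen.*
4. *An accountant given $\gamma$ and every integer moment to relative precision $2^{-b}$, for an integer $b\ge2$, has worst-case ratio $\Omega(1/(\gamma b^2))$.*

The same law holds without shuffling. Let $\epsilon^*(\mathcal M;\delta)$ be the least $\epsilon\ge0$ for which one report is $(\epsilon,\delta)$-DP, and put $\epsilon_0=\log(1/\gamma)$.

**Corollary 6.3** (Conversion from exact Rényi divergences). *Fix $0<\delta'<\delta\le1/2$. Every twin $\mathcal M'$ of $\mathcal M$ satisfies*
$$\epsilon^*(\mathcal M';\delta)\le\max\{\epsilon^*(\mathcal M;\delta'),\ \epsilon_0-H\}+O(1).$$
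*For all $\epsilon_0$ and $\mathcal A$, some twins have $\epsilon^*(\mathcal M;\delta')=0$ and $\epsilon^*(\mathcal M';\delta)\ge\epsilon_0-H-O(1)$.*

### 6.2 TIGHTNESS FOR TOKEN REPLACEMENT

The hard instance in Theorem 6.1 contains a specially designed token. Ordinary token replacement also has hard twins, because its own rare outputs can absorb the change in moments.

Let $p\ne p'$ be full-support distributions on a finite vocabulary. Let $\mathcal M_T$ have two prompts, with $P_0=p^{\otimes T}$ and $P_1=p'^{\otimes T}$. Write $d_\alpha=\max\{D_\alpha(p\|p'),D_\alpha(p'\|p)\}$, where $D_\alpha$ is the Rényi divergence and $D_1$ is the Kullback–Leibler divergence. Since $p/p'$ is not constant, $d_1<d_2<d_\infty$.

**Theorem 6.4** (Token replacement). *Fix $p,p'$, $\epsilon\ge0$ and $\delta\in(0,1/2]$. There is $c>0$ such that, as $T\to\infty$, uniformly over sets with $2\in\mathcal A\subseteq[2,cT]$,*
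$$n_{\mathcal A}(\mathcal M_T;\epsilon,\delta)=\Theta\big(e^{d_2T}\big),\qquad\text{whereas}\qquad n^*(\mathcal M_T;\epsilon,\delta)=e^{d_1T+O(\sqrt T)}.$$
*For large $T$, Algorithm 2 of Anonymous (2027) requires $n>e^{d_\infty T}$.*

That algorithm's exponent can therefore be lowered to $d_2$, and these moments cannot lower it further. Table 1 evaluates the exponents for binary randomized response with per-token budget $b$. As $b\to0$, $d_2/d_1\to2$, so the best moment accountant roughly squares the required batch size.

Table 1: **Batch-size exponent per token for randomized response.**

| Batch size | Exponent | $b=0.5$ | $b=1$ |
|---|---|---|---|
| Anonymous (2027), lower bound | $b$ | 0.500 | 1.000 |
| Best moment accountant | $\log(2\cosh b-1)$ | 0.227 | 0.735 |
| Actually required | $b\tanh(b/2)$ | 0.122 | 0.462 |

## 7 CONCLUSION

For fixed privacy parameters and a slack in $\delta$, exact integer moments determine the required batch size up to a constant factor once that size exceeds $G$. Below that scale, one nearly constant token can make them uninformative. For two-prompt token replacement with identical channels, linearly many orders certify no more than the second moment does, up to a constant. Closing these gaps requires information beyond the integer moment profile.

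## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI model.

## A MOMENT-ERASING CONSTRUCTION

### A.1 DECAY OF EXPONENTIAL SUMS

**Lemma A.1.** *Let $f(t)=\sum_{\lambda\in\Lambda}a_\lambda e^{-\lambda t}$ and $\tau=H+132$. For $t\ge\tau$,*
$$|f(t)|\le e^{-(t-\tau)/2}\max_{[0,\tau]}|f|.$$

*Proof.* Let $N=\sup_{t\ge0}|f(t)|e^{(t-\tau)_+/2}$, which is finite. Write $\mu=\lambda-1/4$ and define
$$g(t)=e^{t/4}f(t),\qquad F(w)=\sum_\lambda\frac{a_\lambda}{\mu-w}.$$
On the imaginary axis, $F(w)=\int_0^\infty g(t)e^{wt}dt$, so $|F(w)|\le8Ne^{\tau/4}$ there. The rational function $F(w)\prod_\lambda\frac{\mu-w}{\mu+w}$ has the same modulus on that axis, has no poles to its right, and vanishes at infinity. For $u=\operatorname{Re}w>0$, the maximum principle gives
$$|F(w)|\le8Ne^{\tau/4}\prod_\lambda\frac{|\mu+w|}{|\mu-w|}\le8Ne^{\tau/4}\exp\Big(2u\sum_\lambda\frac{\mu}{|\mu-w|^2}\Big).$$
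The second step uses $|\mu+w|^2=|\mu-w|^2+4\mu u$.

We bound the last sum on the wedge $\Gamma=\{u\pm i(u-1/4):u\ge1/4\}$.

- If $\mu\ge2u$, the term is at most $\mu/(\mu-u)^2\le1/\mu+6u/\mu^2$. We have $\sum1/\mu\le H/2+1$. If $\mu_0\ge\max(2u,3/4)$ is the least such $\mu$, then $\sum6u/\mu^2\le6u(\mu_0^{-2}+\mu_0^{-1})\le7$.
- Terms with $\mu<2u$ exist only if $u>3/8$. There are at most $3u$ of them. Each has $|\mu-w|\ge u-1/4\ge u/3$ and is therefore at most $18/u$. Their total is at most $54$.

Hence $|F(w)|\le8Ne^{\tau/4}e^{(H+124)u}$ on $\Gamma$. All poles of $F$ lie inside the wedge, so the residue theorem gives $|g(t)|=\frac1{2\pi}\big|\int_\Gamma F(w)e^{-wt}dw\big|$ for $t>0$. For $t\ge\tau$ it follows that
$$|g(t)|\le4Ne^{\tau/4}\int_{1/4}^\infty e^{-(t-\tau+8)u}du\le\frac N2e^{\tau/4}e^{-(t-\tau)/4}.$$
Thus $|f(t)|e^{(t-\tau)/2}\le N/2$ for $t\ge\tau$. This forces $N=\max_{[0,\tau]}|f|$. □

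### A.2 A SMALL SIGNED QUADRATURE

**Lemma A.2.** *Let $\theta\in(0,1)$ and $W_0=e^{H+132}/\theta^2$. There are finitely many points $y_i\in[1,W_0]$ and reals $c_i$, with $y_0=c_0=1$, such that*
$$\sum_{i\ge1}|c_i|\le\theta,\qquad\sum_{i\ge0}c_iy_i^\lambda=0\quad(\lambda\in\Lambda).\tag{1}$$
*For $\mathcal A=\{2,\dots,A\}$, one may take $W_0=2A^2/\theta$.*

*Proof.* We claim that every $q(y)=\sum_{\lambda\in\Lambda} a_\lambda y^\lambda$ satisfies $|q(1)|\le\theta\max_{[1,W_0]}|q|$. In general, apply Lemma A.1 to $f(t)=q(W_0e^{-t})$ at $t=\log W_0$.

For consecutive orders, use the Markov brothers' inequality: a polynomial of degree at most $A$ satisfies $|q'|\le(2A^2/W_0)\max_{[0,W_0]}|q|$ on $[0,W_0]$. Since $q(0)=0$, we get $|q|\le\theta\max_{[0,W_0]}|q|$ on $[0,1]$. The maximum is therefore attained on $[1,W_0]$, and the claim follows.

By the claim and the separating hyperplane theorem, $(1,\dots,1)\in\mathbb R^\Lambda$ lies in the compact convex set $\theta\cdot\operatorname{conv}\{\pm(y^\lambda)_{\lambda\in\Lambda}:y\in[1,W_0]\}$. Writing it as a finite combination gives equation 1. □

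### A.3 PROOF OF THEOREM 4.1

*Proof.* Apply Lemma A.2 with $\theta=\eta/21$, and set $C_\eta=8e^{132}/\theta^3$. Parts 1–3 will use only $W\ge W_0$, and part 4 will use $W\ge8W_0/\theta$.

**The flag.** Let $h:\mathcal X\to\{0,1\}$ be a uniformly random function. Put $Z_0=(\sum_ic_i)(\sum_jc_j/y_j)$, which lies in $[(1-\theta)^2,(1+\theta)^2]$. Each flag symbol $o$ has a signed weight $w(o)$ and a positive factor $e_x(o)$. There are two kinds of symbols.

- For $o=(h,i,j)$, the weight is $c_ic_j$, except that it is $1-Z_0/2$ when $i=j=0$. The factor is $1/y_j$ if $h(x)=0$ and $1/y_i$ if $h(x)=1$.
- For $o=(h,b,\pm)$ with $b\in\{0,1\}$, the weight is $\pm\theta$. The factor is $1$ if $h(x)=b$ and $1/W$ otherwise.

Discard symbols of weight zero. The sign of a symbol is the sign of its weight. On input $x$, emit $o$ with probability
$$F_x(o)=\Pr[h]\,|w(o)|\,e_x(o)/Z.$$
The normalizer $Z$ does not depend on $x$, by the symmetries $i\leftrightarrow j$ and $b\leftrightarrow1-b$.

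Merge the symbols $(h,0,0)$, whose factor is always $1$, into $\perp$. Their unnormalized mass is $1-Z_0/2\ge1/3$. All other symbols together have unnormalized mass at most $2\theta+\theta^2+4\theta\le7\theta$. So the flag differs from $\perp$ with probability at most $21\theta=\eta$, proving part 1.

**Moments.** Fix $x\ne x'$. Let $m_\alpha^\pm$ be the sum of $F_x(o)^\alpha F_{x'}(o)^{1-\alpha}$ over symbols of each sign. Symbols of the second kind cancel in $Z(m_\alpha^+-m_\alpha^-)$. For $\alpha\in\mathcal A$, consider the contribution of the first kind given $h$.

If $h(x)=h(x')$, it is $Z_0-Z_0/2=Z_0/2$. Otherwise, by equation 1, it is
$$\Big(\sum_ic_iy_i^{\alpha-1}\Big)\Big(\sum_jc_jy_j^{-\alpha}\Big)-\frac{Z_0}2=-\frac{Z_0}2.$$
The two cases are equally likely, so $m_\alpha^+=m_\alpha^-$. The moment of $\widetilde{\mathcal M}^i$ is
$$m_\alpha^+M_\alpha^i(x,x')+m_\alpha^-M_\alpha^{1-i}(x,x'),\tag{2}$$
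which is therefore the same for both values of $i$.

**Overlap.** All likelihood ratios of the flag lie in $[1/W,W]$. For every pair $x\ne x'$, the ratio $1/W$ is attained by a symbol of each sign. Both privatizers thus have overlap $\min(\gamma_0,\gamma_1)/W$, proving part 2.

**Per-token quantities.** The first tokens have the same law. At each later step, both privatizers use exactly the conditional kernels of $\mathcal M^0$ and $\mathcal M^1$ as the history varies. All maxima over histories agree, proving part 3.

**Other orders.** Symbols of the first kind have total unnormalized mass at most $2$ and ratios at most $W_0$. Hence $Z|m_\alpha^+-m_\alpha^-|\le2W_0^{\alpha-1}$. Symbols of the second kind give $Zm_\alpha^\pm\ge\theta W^{\alpha-1}/2$. For $\alpha\ge2$, the ratio of $m_\alpha^+$ and $m_\alpha^-$, in either order, is at most
$$1+(4/\theta)(\theta/8)^{\alpha-1}\le1+2^{1-\alpha}.$$
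Part 4 follows from equation 2. □

## B MOMENT-BASED SHUFFLING BOUND

### B.1 PROOF OF LEMMA 5.1

*Proof.* Write $\beta=\beta(K)$.

**Lower bound.** Let $(x,x')$ attain $\beta$, and let $E=\{y:P_x(y)>KP_{x'}(y)\}$. Then $P_{x'}(E)\le1/K$. Some report lies in $E$ with probability at least $\beta$ on $(x,x',\dots,x')$, and with probability at most $n/K$ on $(x',\dots,x')$.

**Clones.** For the upper bound it suffices to bound total variation. Let the target hold $x_0$ or $x_1$, and let each other user $j$ hold $u_j$. For $b\in\{0,1\}$, let $a_j^b$ be $P_{x_b}$ conditioned on $\{P_{x_b}\le KP_{u_j}\}$. Then
$$(1-\beta)a_j^b\le P_{x_b},\qquad P_{u_j}\ge\frac{1-\beta}{K}\cdot\frac{a_j^0+a_j^1}2.$$
We may therefore call user $j$ active with probability $(1-\beta)/K$, in which case the user draws a fair bit $s_j$ and reports from $a_j^{s_j}$. Reveal the active set and all inactive reports, which can only increase total variation. Suppose $m$ users are active.

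**A common component.** Assume $m\ge1$, and consider an edge $e$ of $\{0,1\}^m$ in direction $j$. Let $\nu_e$ be the law of the shuffle of one draw from each of $a_j^0$, $a_j^1$, and $a_i^{s_i}$ for $i\ne j$. If $k$ of the other coordinates equal one, give $e$ the weight $w_e=2^{-m}/\max(k+1,m-k)$.

Suppose the target holds $x_b$. Given $s$, the shuffle of the target's and the active users' reports dominates $(1-\beta)\nu_e$ for every edge $e$ at $s$ whose direction $j$ has $s_j=1-b$. The weights of these edges sum to at most $2^{-m}$, and each edge arises from exactly one $s$. Under both inputs, the law therefore dominates $(1-\beta)\sum_ew_e\nu_e$.

With $k\sim\mathrm{Binomial}(m-1,1/2)$, Jensen's inequality gives
$$\sum_ew_e=\frac m2\,\mathbb E\,\frac1{\frac{m+1}2+\left|k-\frac{m-1}2\right|}\ge\frac m{m+1+\sqrt m}\ge1-\sqrt{\frac2{m+1}}.$$
The conditional total variation is thus at most $\beta+\sqrt{2/(m+1)}$, which also holds for $m=0$. Finally, $m\sim\mathrm{Binomial}(n-1,(1-\beta)/K)$ satisfies $\mathbb E\frac1{m+1}\le\frac K{n(1-\beta)}\le\frac{2K}n$. Averaging with Jensen's inequality completes the proof. □

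### B.2 PROOF OF LEMMA 5.2

*Proof.* The function $\Psi(z)=\int(\gamma L)^z\,d(\nu-\nu')$ is holomorphic and bounded by $2$ on $\operatorname{Re}z>0$, and it vanishes on $\Lambda$. Dividing by the Blaschke factors of these zeros preserves the bound. At $z=1+iy$ this gives
$$|\Psi(z)|\le2\prod_{\lambda\in\Lambda}\Big|\frac{z-\lambda}{z+\lambda}\Big|\le2\exp\Big(-\sum_{\lambda\in\Lambda}\frac{2\lambda}{(\lambda+1)^2+y^2}\Big).\tag{3}$$
For $\lambda\ge1$,
$$\frac2\lambda-\frac{2\lambda}{(\lambda+1)^2+y^2}\le\frac{2(2\lambda+1+y^2)}{\lambda(\lambda+1)^2}\le\frac{4+y^2}{\lambda(\lambda+1)}.$$
Summing over distinct positive integers yields $|\Psi(1+iy)|\le2e^{-H+4+y^2}$.

The two-sided Laplace transform of $v\mapsto\Phi(v/2)$ is $e^{2z^2}/z$. Inverting it along $z=1+iy$ and applying Fubini's theorem,
$$\int\chi_K\,d(\nu-\nu')=\frac1{2\pi}\int_{\mathbb R}\Psi(z)(\gamma K)^{-z}\frac{e^{2z^2}}z\,dy.$$
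Since $|e^{2z^2}|=e^{2-2y^2}$ and $|z|\ge1$, the absolute value is at most
$$\frac{e^{6-H}}{\pi\gamma K}\int_{\mathbb R}e^{-y^2}dy\le\frac{e^6G}K.\qquad\square$$

## C THEORETICAL ANALYSIS

### C.1 PROOF OF THEOREM 6.1

*Proof.* **Upper bound.** Let $\eta=(\delta-\delta')/5$, and choose $s>0$ with $\Phi(-s/2)\le\eta$. Then
$$\mathbf 1\{L>Ke^s\}-\eta\le\chi_K(L)\le\mathbf 1\{L>Ke^{-s}\}+\eta.$$
Put $n=n^*(\mathcal M;\epsilon,\delta')$ and $K=\max(ne^{\epsilon+s},e^6G)/\eta$. Lemma 5.1 gives $\beta_{\mathcal M}(Ke^{-s})\le\delta'+\eta$. For any twin $\mathcal M'$, applying Lemma 5.2 to each pair of prompts gives
$$\beta_{\mathcal M'}(Ke^s)\le\beta_{\mathcal M}(Ke^{-s})+3\eta\le\delta-\eta.\tag{4}$$
By Lemma 5.1, $n^*(\mathcal M';\epsilon,\delta)\le\lceil4Ke^s/\eta^2\rceil\le C(e^\epsilon n+G)$.

**Lower bound.** Now let $\eta=\min(\delta',1/10)$, $W=C_\eta e^H$ and $K=1/(\gamma W)=G/C_\eta$.

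If $K<9$, run randomized response with ratio $1/\gamma$ with probability $\delta'$, and otherwise emit a separate constant symbol. The claim holds for $c\le1/(9C_\eta)$, because every batch has size at least one.

If $K\ge9$, let $\mathcal M^0$ emit a uniform bit, and let $\mathcal M^1$ be binary randomized response with ratio $K$. Theorem 4.1 gives twins with overlap $\gamma$ and equal per-token quantities. The first is $(0,\eta)$-DP, since its output after $\perp$ does not depend on the input. The second has $\beta(K/2)\ge0.9^2>3/4$. By Lemma 5.1, it can be $(\epsilon,\delta)$-DP at batch size $n$ only if
$$ne^\epsilon\ge K/8=G/(8C_\eta).\tag{5}$$
Both cases give a privatizer with $n^*(\mathcal M;\epsilon,\delta')=1$ and $n_{\mathcal A}\ge\max(1,ce^{-\epsilon}G)$. Together with the upper bound, this proves the statement about the ratio. □

### C.2 PROOFS OF THE COROLLARIES

*Proof of Corollary 6.2.* Consecutive orders have $H=2\log A+O(1)$. Powers of two have $H\le4$. Every set has $H\le2+2\log|\mathcal A|$. These facts give parts 1–3. For part 4, use the twins in Appendix C.1 with $\mathcal A=\{2,\dots,b\}$. By Theorem 4.1, all their integer moments agree within a factor $1+2^{-b}$. □

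*Proof of Corollary 6.3.* Take $n=1$ and $\epsilon=\epsilon^*(\mathcal M;\delta')$ in equation 4. The upper bound follows because $\beta(K')\le\delta$ implies that one report is $(\log K',\delta)$-DP. The lower bound is equation 5 with $n=1$, and it is trivial when $K<9$. □

### C.3 PROOF OF THEOREM 6.4

*Proof.* Exchanging the prompts if necessary, assume $M:=M_2(0,1)=e^{d_2T}$. Constants may depend on $p,p',\epsilon,\delta$, but not on $T$ or $\mathcal A$.

**Required batch size.** In each direction, the log-likelihood ratio is a sum of $T$ bounded i.i.d. terms. For a large constant $C$, Chebyshev's inequality gives $\beta(e^{d_1T+C\sqrt T})\le\delta/2$ and $\beta(e^{d_1T-C\sqrt T})\ge3/4$. Lemma 5.1 gives the formula for $n^*$.

**Upper bound on $n_{\mathcal A}$.** By Markov's inequality, every twin has $\beta(2M/\delta)\le\delta/2$. Hence $n_{\mathcal A}\le\lceil32M/\delta^3\rceil$.

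For the lower bound, we move almost all the mass of $P_0$ to a likelihood ratio $K=c_1M$, for a small constant $c_1\in(0,1)$. We then restore the moments by adjusting the probabilities of rare outputs.

**Three typical sets.** The ratio $L=P_0/P_1$ depends only on the vector $N$ of token counts. Let $\pi$ be the law of $N$ under $P_0$, and put $\pi^+=\pi L/M$ and $\pi^-=\pi/L$. These are multinomial laws with token distributions proportional to $p^2/p'$ and $p'$, respectively.

Let $r=p/p'$ and $\varphi(s)=\log\mathbb E_pr^s$. This function is strictly convex and has $\varphi(-1)=\varphi(0)=0$. Therefore
$$\varphi'(-1)<0<\varphi'(0)<\varphi(1)<\varphi'(1).$$
Under $\pi^-,\pi,\pi^+$, the quantity $T^{-1}\log L$ converges in probability to $\varphi'(-1),\varphi'(0),\varphi'(1)$, respectively. Also $M=e^{T\varphi(1)}$.

Choose tokens $a,b$ with $r(a)>r(b)$. For a small constant $c_0>0$, the sets
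$$S^-=\{L\le1;\ N_a,N_b\ge c_0T\},\qquad S=\{T\le L\le K\},\qquad S^+=\{L\ge2M;\ N_a,N_b\ge c_0T\}$$
have probability tending to one under $\pi^-,\pi,\pi^+$, respectively.

**Interpolation nodes.** Choose an integer $m$ with $q=(r(a)/r(b))^m\ge2$. Let $\Delta$ be the change in counts that replaces $m$ copies of $b$ by $a$. Set $c=c_0/(2m)$ and $A=\max\mathcal A\le cT$. Draw $N^\pm$ independently from $\pi^\pm$ conditioned on $S^\pm$. For $0\le j<A$, put
$$y_j=L(N^++j\Delta)=y_0q^j,\qquad z_j=L(N^--j\Delta)=z_0q^{-j}.$$
Along these paths, the counts of $a$ and $b$ remain at least $c_0T/2$. Each single replacement therefore changes a multinomial probability by at most a constant factor. For large $T$ and a constant $C_1$,
$$\Pr[N^\pm\pm j\Delta=N]\le2C_1^j\,\pi^\pm(N).\tag{6}$$

Use the $2A+1$ nodes $\{z_j\}\cup\{K\}\cup\{y_j\}$. Lagrange interpolation of $x^{k+A}$ gives
$$x^k=\sum_u\ell_u(x)u^k\quad(|k|\le A),\qquad\ell_u(x)=\Big(\frac ux\Big)^A\prod_{v\ne u}\frac{x-v}{u-v}.\tag{7}$$

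**Coefficient bounds.** Let $T\le x\le K$ and $T\ge4$. We have $\sum_iz_i\le2$ and $y_0\ge2K$, so
$$\ell_K(x)=\prod_i\frac{1-z_i/x}{1-z_i/K}\prod_i\frac{1-x/y_i}{1-K/y_i}\ge1-\frac2T.$$
Since $\prod_{k\ge1}(1-2^{-k})^{-1}<4$,
$$\omega_j:=\prod_{i\ne j}\frac1{|1-q^{j-i}|}\le16\cdot2^{-j(j+1)/2}.$$
Grouping the factors in equation 7 gives
$$|\ell_{y_j}(x)|=\omega_j\,\frac{K-x}{y_j-K}\prod_i\frac{1-z_i/x}{1-z_i/y_j}\prod_{i\ne j}\Big(1-\frac x{y_i}\Big)\le\frac{4K\omega_j}{y_j},$$
$$|\ell_{z_j}(x)|=\omega_j\,\frac{z_j}x\,\frac{K-x}{K-z_j}\prod_{i\ne j}\Big(1-\frac{z_i}x\Big)\prod_i\frac{y_i-x}{y_i-z_j}\le\frac{z_j\omega_j}T.$$

**The twin.** Start from $\pi$, and add a symbol $\star$ with $L(\star)=K$. For each $N\in S$, remove its mass $\pi(N)$. Redistribute that mass to $\star$, $N^++j\Delta$ and $N^--j\Delta$ with the signed coefficients $\ell_u(L(N))$, and average over $N^\pm$. Call the resulting signed measure $\widetilde P_0$.

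All receiving count vectors lie outside $S$. By equation 6 and the coefficient bounds, the mass of any $N\notin S$ changes by at most
$$\pi(N)\Big(\frac{8K}M+\frac2T\Big)\sum_{j\ge0}16\,C_1^j\,2^{-j(j+1)/2}.$$
The series converges. For small $c_1$ and large $T$, the change is at most $\pi(N)/2$. So $\widetilde P_0$ is positive on $\star$ and on every count vector outside $S$.

Put $\widetilde P_1=\widetilde P_0/L$. Equation 7 gives $\sum\widetilde P_0L^k=\sum\pi L^k$ for $|k|\le A$. The cases $k=0,-1$ show that $\widetilde P_0,\widetilde P_1$ are probability distributions. The cases $k=\alpha-1,-\alpha$ match the moments in both directions. The smallest and largest values of $L$ occur outside $S$ and are retained, so the overlap is unchanged.

This privatizer is thus a twin of $\mathcal M_T$. For large $T$ it satisfies
$$\beta(K/2)\ge\widetilde P_0(\star)\ge(1-2/T)\pi(S)\ge3/4.$$
Lemma 5.1 gives $n_{\mathcal A}\ge e^{-\epsilon}c_1M/8$.

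**The earlier accountant.** Suppose $n\le1/\gamma=e^{d_\infty T}$. In Algorithm 3 of Anonymous (2027), the term with no shared reports equals $(1-\gamma)^{n-1}\overline M_\alpha\ge\overline M_\alpha/e$. Jensen's inequality gives $\overline M_\alpha\ge M^{\alpha-1}$. Every returned log moment is therefore at least $(\alpha-1)(\log M-1)$. The integrand in their Algorithm 2 then equals one on $[0,\log M-1]$, so the returned budget is at least $\log M-1-\delta$. This exceeds $\epsilon$ for large $T$. □

## D DISCUSSION

### D.1 NON-INTEGER ORDERS

Integrality is essential to Corollary 6.2. Take any $m$ distinct real orders in $[2,3]$. Equation 3 still holds and gives
$$|\Psi(1+iy)|\le2e^{-2m/(9+y^2)}\le2e^{-2\sqrt{2m}+9+y^2}.$$
Lemma 5.2 and part 1 of Theorem 6.1 then hold with $G$ replaced by $e^{5-2\sqrt{2m}}/\gamma$. Hence $\lceil\epsilon_0^2/8\rceil$ exact real orders achieve a bounded ratio, which takes $\Omega(e^{\epsilon_0/2})$ integer orders.

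### D.2 SCOPE

The upper bound in Theorem 6.1 uses exact moments for every pair of prompts and a slack $\delta'<\delta$. Its constants are not optimized, and we make no claim about running time. Theorem 6.4 concerns accountants that see only the overlap and sequence-level moments. An accountant that inspects the token channel can compute $d_1$ and avoid that barrier. Finally, batch sizes here allow arbitrary inputs for all other reports, as in the guarantee of Anonymous (2027). Knowledge of a particular pseudo-prompt distribution is additional information that our lower bounds do not cover.
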